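\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

{\LARGE\flushleft On the Denoising Mechanism of Autoencoders without Wide Layers\par}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
This paper determines when a ReLU autoencoder can remove the noise around a data manifold without any layer wider than its input. In codimension at least two this is always possible. Networks whose width equals the input dimensionality $m$ approximate the nearest-point projection uniformly at every noise level below the reach, however the manifold is curved or knotted. The same holds for every smooth submersion onto the manifold that fixes it and has convex fibers. In codimension one, a closed connected hypersurface can be denoised if and only if it is convex; otherwise, reconstructing the clean data forces the network towards the identity map inside the convex hull. These results give the exact minimum width of a denoiser for every closed connected manifold. In codimension at least two we also characterize the possible encoding dimensionalities up to $m-2$, and show that noise does not change them.

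\section{Introduction}
A denoising autoencoder is meant to send a corrupted input back to the manifold of clean data \citep{Vincent2010}. \citet{Huang2022} proposed a mechanism for this. A layer of an encoder is blind to certain directions, which he called minor features, and noise disappears once some layer sees it as a minor feature. His theorems 13 and 14 concern a single data point. They leave open whether one encoder can do this along a whole manifold.

There is a good reason to doubt it. The noise directions turn from point to point, so nonlinear layers are needed. But a ReLU layer that is no wider than its input can be nonlinear only by flattening an entire half-space, and it has no spare unit in which to save what was there. Removing noise at one place thus threatens to destroy the signal at another. In his construction of disentangling encoders, Huang obtained spare units by an ``embedding condition'', under which the data lie in a subspace of much lower dimensionality.

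We prove that no spare unit is needed, as soon as the noise has two dimensions at each point. The minor-feature spaces can then be prescribed along the manifold, and a single network discards all of them to any desired accuracy. The data may span the whole input space.

\subsection{Research Methodology}
We study approximation in the uniform norm, so that every admissible corruption must be removed. For average errors the question is different, since width $m$ already suffices to approximate every map from a cube of $\R^m$ to $\R^m$ in $L^p$ \citep*{Kim2024}. Statistical guarantees for denoising autoencoders on manifolds were given by \citet*{Yan2026}.

In the uniform norm, ReLU networks of width $2m$ approximate all continuous maps $\R^m\to\R^m$ on compact sets \citep{Hanin2017}; see \citet{Chu2026} for lower bounds. \citet{Hwang2023} showed that diffeomorphisms need only width $m+1$, or width $m$ with leaky ReLUs, and \citet*{Yang2026} applied this to data sets. A nearest-point projection is a limit of diffeomorphisms, so width $m+1$ for denoising can be deduced from Hwang's theorem.

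ReLU networks of width $m$, the first that do not expand their input, behave differently. They cannot approximate diffeomorphisms in general, and most results about them are obstructions \citep{Hanin2017,Johnson2019,Beise2021,Ren2026}. The closest positive result that we know is by \citet*{Vallin2024}, who made the graph of a function a decision boundary by projecting small pieces of it from the outside in.

We borrow from them the view of layers as projections and the outside-in order. Lemma \ref{rewrite} is a relative form of the max-min construction of \citet{Hanin2017}, and lemma \ref{curved} resembles the catching-up scheme of \citet{Moreau1977}. Our main new tool is a contraction of space under which the operations of a network remain available (lemma \ref{squash}). It lets a network move the processed data out of the way, work on what was hidden behind them, and move them back.

\subsection{Arrangements and Contributions}
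Section 2 develops the operations available to a network of width $m$. Section 3 shows that they can carry out every isotopy of a data manifold of codimension at least two (theorem \ref{flex}).

Section 4 proves the main result on denoising (theorem \ref{main}). Section 5 treats hypersurfaces (theorem \ref{rigid}) and derives the exact minimum width (theorem \ref{width}). Section 6 is about the dimensionality of the encoding space (theorem \ref{code}), and section 7 is a discussion.

\subsection{Several Notes}
\begin{itemize}
\item[1.] A network is a map $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where $L\ge1$, the $A_i$ are affine, and $\sigma(s)=\max\{0,s\}$ acts on each coordinate. Its width is the largest size of a hidden layer. We assume $m\ge2$.
\item[2.] A \emph{narrow autoencoder} of encoding dimensionality $k<m$ is the composite of an encoder $\R^m\to\R^k$ and a decoder $\R^k\to\R^m$, both networks of width at most $m$. Unlike \citet{Huang2022}, we allow layers as large as the input; section 5.2 shows that this cannot be avoided.
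\item[3.] Smooth means $C^\infty$. Manifolds are smooth, embedded and without boundary; closed ones are compact. The reach of $X$ is the supremum of the distances within which every point has a unique nearest point in $X$ \citep{Federer1959}.
\item[4.] A \emph{body} is a compact convex set with interior whose boundary is smooth and contains no segment. Every neighborhood of a nonempty compact convex set contains a body containing that set \citep{Schneider2014}. The gauge of a body $B$ with $0\in\inte B$ is $N(x)=\min\{s\ge0:x\in sB\}$.
\item[5.] An isotopy is a smooth family $h_t$, $0\le t\le1$, of diffeomorphisms of $\R^m$ that starts at the identity and equals the identity outside a fixed compact set, its support.
\item[6.] $S^\eps$ is the closed $\eps$-neighborhood of $S$, and is empty if $S$ is. The inclusion of a set in $\R^m$ is denoted by $\iota$. Composites are often written as products.
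\end{itemize}

\section{Basic Principles}
\subsection{Pushes}
\begin{dfn}
Let $\ell$ be an affine function and $v$ a vector with $d\ell(v)=1$. The map
\begin{equation}
P(x)=x-\sigma(\ell(x))\,v
\end{equation}
is called a push. Let $Y$ be compact, $f,g:Y\to\R^m$ continuous, and $B\subset\R^m$ compact. We write $f\to_Bg$ if $g$ is a uniform limit of maps $P_n\cdots P_1f$, where every $P_j$ is a push fixing each point of $B$. We omit $B$ when it is empty.
\end{dfn}

A push fixes $\{\ell\le0\}$, and on the other side it makes $v$ a minor feature.

\begin{lem}\label{basic}
On a compact set, a composite of pushes followed by an affine map equals a network of width $m$. The relation $f\to_Bg$ is transitive, passes to uniform limits in $g$, and remains true when $B$ shrinks.
\end{lem}
\begin{proof}
Complete $-\ell$ to affine coordinates by $m-1$ functions that are constant along $v$ and positive on the compact set. In these coordinates $P$ is $\sigma$. Transitivity holds because pushes are Lipschitz, and the rest is immediate.
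\end{proof}

\subsection{Curved Pushes}
\begin{dfn}
Let $C_t$, $a\le t\le b$, be increasing bodies whose boundaries fill the shell $C_b\setminus\inte C_a$. Suppose that a smooth function $u$ and a smooth vector field $\xi$, defined near the shell, satisfy $\partial C_t=\{u=t\}$ and $du(\xi)=1$. The curved push $Q:C_b\to C_a$ fixes $C_a$ and moves every other point backwards along $\xi$ until it meets $C_a$.
\end{dfn}

\begin{lem}\label{curved}
Every curved push satisfies $\iota\to_{C_a}Q$ on $C_b$.
\end{lem}
\begin{proof}
Divide $[a,b]$ into intervals of length $\tau$. All estimates below are uniform as $\tau\to0$. For $t=b-\tau,b-2\tau,\dots,a$ in turn, take a finite $\tau$-dense set of points $q_j\in\partial C_t$, and apply one round of pushes with
\[
\ell_j(x)=du_{q_j}(x-q_j),\qquad v_j=\xi(q_j).
\]
They fix $C_t$.

Suppose that $x\in C_b$ enters this round with $t\le u(x)\le t+2\tau$, and leaves it as $x'$. The boundaries contain no segments, so by compactness a point of $C_b$ with $u\le t+2\tau$ and $\ell_j\ge0$ lies within $o(1)$ of $q_j$. Hence a push that moves such a point by $-sv_j$ lowers $u$ by $(1+o(1))s$. It leaves the point on a tangent hyperplane of $C_t$, where $u\ge t$. The path of $x$ during the round therefore has length $O(\tau)$, and
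\begin{equation}\label{euler}
x'=x-\bigl(u(x)-u(x')\bigr)\xi(x)+o(\tau).
\end{equation}
The path stays within $O(\tau)$ of some $q_j$. Just after that push we have $\ell_j\le0$, and Taylor's formula gives $u\le t+O(\tau^2)$. Later pushes do not raise $u$, so the next round starts with the required bound.

The map $Q$ is Lipschitz and constant on trajectories, so equation \ref{euler} gives $Q(x')=Q(x)+o(\tau)$. After all $O(1/\tau)$ rounds, $Q$ has changed by $o(1)$, and the point is within $O(\tau^2)$ of $C_a$, where $Q$ is the identity.
\end{proof}

\begin{lem}\label{flat}
Let $\ell$ be affine, and let $\xi$ be a bounded smooth vector field with $d\ell(\xi)=1$. Let $Q_\xi$ retract $\R^m$ onto $\{\ell\le0\}$ along $\xi$, and let $B\subset\{\ell\le0\}$ be compact. On any compact set $Y$, the map $Q_\xi$ is a uniform limit of curved pushes with $B\subset C_a$. In particular, $\iota\to_BQ_\xi$.
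\end{lem}
\begin{proof}
Let the ball $|x|<R$ contain $B$, $Y$ and the trajectories from $Y$ to $Q_\xi(Y)$. The sublevel sets of $u=\ell+\eps(|x|^2-R^2)$ are balls. Take $a=0$ and $b>\max_Y|\ell|$. For small $\eps$, use the field $\xi/du(\xi)$ on $|x|\le R$, joined to $\nabla u/|\nabla u|^2$ by a partition of unity. The points of $Y$ follow their former trajectories and stop within $O(\eps)$ of their former endpoints.
\end{proof}

\begin{lem}\label{squash}
Let $B$ be a body with gauge $N$. Let $\omega$ be a smooth convex function on $[0,\infty)$ with $\omega=1$ on $[0,1]$ and $\omega(s)-s\omega'(s)>0$. Put
\begin{equation}
\Psi(x)=x/\omega(N(x)).
\end{equation}
Then $f\to_Bg$ implies $\Psi f\to_B\Psi g$.
\end{lem}
\begin{proof}
Since $s/\omega(s)$ has positive derivative, $\Psi$ is a diffeomorphism onto an open set. It fixes $B$ and preserves the rays from $0$. The function $w=\omega\circ N$ is convex.

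Let $K\supset B$ be a body, and let $x_0\ne x_1$ lie in $K$. A point strictly between $\Psi(x_0)$ and $\Psi(x_1)$ has the form
\[
\frac{x_s}{(1-s)w(x_0)+sw(x_1)},\qquad x_s=(1-s)x_0+sx_1,\quad0<s<1.
\]
The denominator is at least $w(x_s)$, so the point lies in $\Psi([0,x_s])\subset\Psi(\inte K)$. Thus $\Psi(K)$ is a body.

Consequently, if $Q$ is a curved push with $B\subset C_a$, so is $\Psi Q\Psi^{-1}$. Lemma \ref{curved} gives $\Psi f\to_B\Psi Qf$ whenever $Qf$ is defined. By lemma \ref{flat} with constant $\xi$, we get $\Psi f\to_B\Psi Pf$ for every push $P$ fixing $B$. Iterating and passing to the limit completes the proof.
\end{proof}

\subsection{Rewriting One Coordinate}
\begin{lem}\label{rewrite}
Let $f=(y,z)$ and $g=(y,z')$ be continuous maps from a compact set $Y$ to $\R^{m-1}\times\R$. Let $\ell$ be a nonconstant affine function of the first $m-1$ coordinates, with $B\subset\{\ell\le0\}$. Suppose that $y$ is injective on $\{\ell\circ y\ge0\}$, and that $z=z'$ outside a compact subset $K$ of $\{\ell\circ y>0\}$. Then $f\to_Bg$.
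\end{lem}
\begin{proof}
Choose a large open ball $O\subset\R^{m-1}$ that misses $y(K)$ and contains both $y(Y)\cap\{\ell\le0\}$ and the projection of $B$. Take its center as the origin, and put $Y'=Y\setminus y^{-1}(O)$. No point of $Y'$ shares its value of $y$ with another point of $Y$. Given $\eps>0$, compactness therefore yields $L$ such that
\begin{equation}\label{modulus}
|z'(x)-z'(x')|\le\eps+L|y(x)-y(x')|^2\qquad(x\in Y,\ x'\in Y'),
\end{equation}
and the same holds with any point of $B$ in place of $(y(x),z'(x))$.

Take $x_1,\dots,x_n\in Y'$ whose images $y_j$ are $\delta$-dense in $y(Y')$, ordered so that $|y_1|\le\cdots\le|y_n|$. The function
\[
w_j(y)=2\eps+L|y-y_j|^2+L(|y_j|^2-|y|^2)
\]
is affine. For $j=1,\dots,n$, replace the last coordinate $\zeta$ by
\[
\max\bigl\{z'(x_j)-w_j(y),\ \min\{\zeta,\ z'(x_j)+w_j(y)\}\bigr\}.
\]
Each such step consists of two pushes. By equation \ref{modulus}, the value $z'(x)$ lies between the two bounds of step $j$ whenever $L(|y(x)|^2-|y_j|^2)\le\eps$. In particular, all pushes fix $f(Y\setminus Y')$, where $f=g$. They fix $B$ for the same reason.

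For $x\in Y'$, choose $i$ with $|y(x)-y_i|\le\delta$. If $\delta$ is small, then $w_i(y(x))\le4\eps$, and $z'(x)$ lies between the bounds for every $j\ge i$. Step $i$ brings the last coordinate within $8\eps$ of $z'(x)$, and no later step increases this error.
\end{proof}

\section{Deformation Mechanism}
Lemma \ref{rewrite} changes only a part of the data that can be cut off by a hyperplane. This section reaches the hidden parts.

\subsection{Preliminaries}
Let $\Pi_E$ be the orthogonal projection whose kernel is the subspace $E$, and write $\Pi_v$ when $E=\R v$.

\begin{dfn}
A compact set $Y\subset\R^m$ is thin at $p\in Y$ if there are a two-dimensional subspace $E$ and $c>0$ such that
\begin{equation}\label{thin}
|\Pi_E(x-x')|\ge c|x-x'|\quad\text{for all }x,x'\in Y\text{ near }p.
\end{equation}
\end{dfn}

A compact subset of a manifold of dimension at most $m-2$ is thin everywhere. Thinness survives a small tilt of $E$ and is preserved by diffeomorphisms. The thin points of $Y$ are covered by countably many Lipschitz images of subsets of $\R^{m-2}$. Hence almost every open ray from a given point misses them.

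The Lipschitz maps $Y\to\R^m$ are given the norm equal to the supremum plus the Lipschitz constant. Composition on the left with a smooth map is continuous in this norm.

\begin{dfn}
A point $p\in Y$ is $B$-free for a Lipschitz map $f$ if there are neighborhoods $U$ of $p$ in $Y$ and $\mathcal V$ of $f$ such that $g\to_Bg'$ whenever $g,g'\in\mathcal V$ agree outside $U$.
\end{dfn}

\begin{lem}\label{path}
Let $f_t$, $0\le t\le1$, be a continuous path of Lipschitz maps that agree outside a compact set $K\subset Y$. Suppose that every point of $K$ is $B$-free for every $f_t$. Then $f_0\to_Bf_1$ and $f_1\to_Bf_0$. Moreover, for $B'\subset B$, any point of $Y$ that is $B'$-free for $f_1$ is $B'$-free for $f_0$.
\end{lem}
\begin{proof}
Fix $t$, and cover $K$ by finitely many of the neighborhoods $U_j$ given by freeness for $f_t$. Take Lipschitz functions $\chi_j$ that vanish outside $U_j$ and sum to $1$ on $K$. For $s$ near $t$ and every small Lipschitz map $\phi$, the maps
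\[
f_t+\phi+(\chi_1+\cdots+\chi_j)(f_s-f_t),\qquad j=0,1,\dots,
\]
lie in all the corresponding neighborhoods of $f_t$. Consecutive ones agree outside one $U_j$. So $f_t+\phi$ and $f_s+\phi$ are related by $\to_B$ in both directions. By compactness of $[0,1]$, the same is true of $f_0+\phi$ and $f_1+\phi$ for all small $\phi$. The last assertion follows from the chain
\[
f_0+\phi\to_Bf_1+\phi\to_{B'}f_1+\phi'\to_Bf_0+\phi'.\qedhere
\]
\end{proof}

\begin{lem}\label{graph}
Let $\ell$ be a nonconstant affine function with $B\subset\{\ell\le0\}$, and let $v\ne0$ satisfy $d\ell(v)=0$. Suppose that $f$ is Lipschitz and that, for some $c>0$,
\[
|\Pi_v(f(x)-f(x'))|\ge c|x-x'|\quad\text{for }x,x'\in\{\ell\circ f\ge0\}.
\]
Then every $p$ with $\ell(f(p))>0$ is $B$-free for $f$.
\end{lem}
\begin{proof}
Put $\ell(f(p))=3\alpha$ and $U=\{\ell\circ f>2\alpha\}$. Choose a basis $v_1,\dots,v_m$ of vectors close to $v$, and affine functions $\ell_i$ close to $\ell-\alpha$ with $d\ell_i(v_i)=0$. Then $B\subset\{\ell_i\le0\}$. For all $g$ near $f$, the function $\ell_i\circ g$ is positive on $\overline U$, and $\Pi_{v_i}g$ is injective on $\{\ell_i\circ g\ge0\}\subset\{\ell\circ f\ge0\}$.

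If $g,g'$ are sufficiently near $f$ and agree outside $U$, write $g'-g=\sum_ia_iv_i$. Lemma \ref{rewrite} adds the terms $a_iv_i$ one at a time.
\end{proof}

\subsection{Main Results}
\begin{prp}\label{free}
Let $C_1$ be a body, and let $Y$ be thin at every point outside $C_1$. Then every point of $Y\setminus C_1$ is $C_1$-free for $\iota$.
\end{prp}
\begin{proof}
Let $C_R$, $R\ge1$, be the dilates of $C_1$ about an interior point. Call $R$ \emph{good} if every point of $Y\setminus C_R$ is $C_R$-free for $\iota$. Large values are good. The infimum $R$ of the good values is also good, since freeness persists when the fixed set shrinks. Suppose that $R>1$, and put $B=C_R$.

We shall prove the following for each $p\in Y\cap\partial B$: if $R'<R$ is near $R$, then every $q\in Y\setminus C_{R'}$ in a fixed neighborhood of $p$ is $C_{R'}$-free for $\iota$. Finitely many of these neighborhoods cover $Y\cap(B\setminus C_{R'})$ when $R'$ is near $R$. So some $R'<R$ is good, a contradiction.

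\textbf{Step 1}: Choose a clear ray. The plane $E$ of equation \ref{thin} contains a nonzero vector that is tangent to $B$ at $p$ or points outwards. Perturb it to a strictly outward vector $e$ such that the ray $p+se$, $s>0$, misses $Y$. Tilt $E$ so that it contains $e$. Move the origin to a point $p-se\in\inte B$, and let $N$ be the gauge of $B$ about it. Now $\Pi_Ep=0$, and $\{sp:s\ge1\}$ meets $Y$ only at $p$.

\textbf{Step 2}: Contract the outer data. For small $\eta>0$, mollify $\max\{1,s/(1+2\eta)\}$ by an even kernel supported in $[-\eta,\eta]$. The result $\omega_*$ is convex, equals $1$ on $[0,1+\eta]$, and satisfies
\[
0\le\omega_*'\le1,\qquad\omega_*\ge s/(1+2\eta),\qquad\omega_*-s\omega_*'\ge0.
\]
For $0\le t<1$, let $\Psi_t$ be the map of lemma \ref{squash} with $\omega=1-t+t\omega_*$. Choose $t_1<1$ such that $f=\Psi_{t_1}\iota$ takes values in $\{N\le1+3\eta\}$.

The path $\Psi_t\iota$ moves only the compact set $Y\cap\{N\ge1+\eta\}$. Its points are $B$-free for $\iota$, because $R$ is good. They are also $B$-free for each $\Psi_t\iota$: given $g,g'$ near $\Psi_t\iota$, apply freeness to $\Psi_t^{-1}g$ and $\Psi_t^{-1}g'$, and then lemma \ref{squash}. By lemma \ref{path}, it suffices to prove the assertion with $f$ in place of $\iota$.

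\textbf{Step 3}: Examine $f$ near $p$. Write $f(x)=\lambda(x)x$. Then $\lambda(p)=1$, and the Lipschitz constant of $\lambda$ is at most that of $N$. From
\[
\Pi_E(f(x)-f(x'))=\lambda(x)\Pi_E(x-x')+(\lambda(x)-\lambda(x'))\Pi_Ex'
\]
and $\Pi_Ep=0$, we obtain a neighborhood $V$ of $p$ in $Y$, independent of $\eta$, on which
\begin{equation}\label{stillthin}
|\Pi_E(f(x)-f(x'))|\ge\tfrac c2|x-x'|.
\end{equation}

Let $\ell$ be the signed distance from the tangent hyperplane of $B$ at $p$, with $\ell\le0$ on $B$. For small $\eta$,
\begin{equation}\label{onlyV}
\{\ell\circ f\ge-\eta\}\subset V.
\end{equation}
Indeed, as $\eta\to0$, the images $f(x)$ of points of the left side tend to $B\cap\{\ell\ge0\}=\{p\}$. Since $\lambda\le1$, every limit of the points $x$ lies in $Y\cap\{sp:s\ge1\}=\{p\}$. Fix such an $\eta$.

\textbf{Step 4}: Let $q\notin C_{R'}$, with $(q,R')$ near $(p,R)$. Then $f(q)=q$. Let $\ell_q$ be the signed distance from the tangent hyperplane of $C_{R'}$ at the point nearest to $q$. It is positive at $q$ and close to $\ell$, so $\{\ell_q\circ f\ge0\}\subset V$ by equation \ref{onlyV}. As $E$ is two-dimensional, it contains $v\ne0$ with $d\ell_q(v)=0$. Equation \ref{stillthin} and lemma \ref{graph} show that $q$ is $C_{R'}$-free for $f$.
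\end{proof}

\begin{thm}\label{flex}
Let $C$ be compact and convex, possibly empty, and let $Y$ be thin at every point outside $C$. If the support of an isotopy $h_t$ misses $C$, then $\iota\to h_1\iota$ and $h_1\iota\to\iota$ on $Y$.
\end{thm}
\begin{proof}
Choose a body $C_1\supset C$ that misses the support $S$. Each $h_t(Y)$ is thin outside $C_1$, so proposition \ref{free} applies to it. Since $h_t$ is bi-Lipschitz, every point of $Y\cap S$ is $C_1$-free for $h_t\iota$. Apply lemma \ref{path}.
\end{proof}

\begin{cl}\label{diffeo}
On a compact set that is thin everywhere, every diffeomorphism $h$ of $\R^m$ is a uniform limit of networks of width $m$.
\end{cl}
\begin{proof}
After an affine map of the output, $h(0)=0$ and $dh_0$ is the identity. The family $h(tx)/t$ joins the identity to $h$. Cut off its velocity field outside the track of the set, and apply theorem \ref{flex} and lemma \ref{basic}.
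\end{proof}

\section{Denoising Mechanism}
\subsection{Basic Model}
\begin{dfn}
A noise model for a manifold $X\subset\R^m$ is a smooth submersion $r:\Omega\to X$, where $\Omega\supset X$ is open, $r$ fixes $X$, and every fiber $r^{-1}(x)$ is convex.
\end{dfn}

The fiber over $x$ consists of the corrupted versions of $x$. It is an open part of an affine subspace, whose dimensionality is the codimension of $X$ at $x$. This is the minor-feature space that we wish to prescribe.

\medskip\noindent\textbf{Example.} Let $X$ be closed, and let $\Omega$ be the set of $y$ for which $x\mapsto|y-x|^2$ has a unique and nondegenerate minimum point $r(y)$ on $X$. Up to a term independent of $x$, this function is affine in $y$, so the fibers are convex. The implicit function theorem shows that $r$ is a noise model. The set $\Omega$ contains the tube $X^\rho$ whenever $\rho$ is less than the reach. The same argument applies to maximum-likelihood denoising in other exponential families, such as Poisson noise, whose log-likelihood is $\sum_i(y_i\log x_i-x_i)$.

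\medskip
Noisy data have interior points, so theorem \ref{flex} does not apply to them directly. We shall shrink a convex set that contains all the remaining noise. Outside it the data are thin and can be moved.

For the next three lemmas, fix a noise model with $\dim X\le m-2$ and a compact set $T\subset\Omega$. Enlarge $T$ by adding $r(T)$ and taking the convex hull in each fiber. It remains compact by Carath\'eodory's theorem.

\begin{dfn}
A fiber map is a Lipschitz map $f:T\to\Omega$ with $rf=r$. Its residual noise $S(f)$ is the closure of the set of points of $f(T)$ that share their fiber with another point of $f(T)$. A compact convex set $C$, possibly empty, is attainable if for every $\eps>0$ there is a fiber map $f$ with
\[
\iota\to f\quad\text{and}\quad S(f)\subset(T\cap C)^\eps.
\]
\end{dfn}

\subsection{Reduction of the Residual Noise}
\begin{lem}\label{outside}
For any fiber map $f$, the set $f(T)$ is thin at every point $p\notin S(f)$.
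\end{lem}
\begin{proof}
A point $y\in f(T)$ near $p$ is alone in its fiber, so $y=f(r(y))$. If $L$ is the Lipschitz constant of $f$, two such points satisfy
\[
|y-y'|\le L|r(y)-r(y')|\le L|dr_p(y-y')|+\tfrac12|y-y'|.
\]
Take for $E$ any plane in the kernel of $dr_p$.
\end{proof}

\begin{lem}\label{cap}
Let $C$ be a nonempty compact convex set whose extreme points lie in $\Omega$. Some linear function $\ell$ attains its maximum on $C$ at a single point $p\in\Omega$, and is nonconstant on the fiber through $p$.
\end{lem}
\begin{proof}
Place the origin so that a unique point $p_0$ of $C$ is farthest from it. This point is extreme. If $p_0$ is not orthogonal to its fiber, take $\ell=\langle p_0,\cdot\rangle$.

Otherwise, let $e$ be a smooth vector field with compact support in $\Omega$, tangent to the fibers, with $|e(p_0)|=1$. Put $g(y)=\langle y,e(y)\rangle$. The fibers are flat, so $\partial_ee$ is tangent to them. Hence $g(p_0)=0$ and $\partial_eg(p_0)=1$.

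For small $s>0$, the function $G(y)=|y|^2+2sg(y)$ is strictly convex. Let $p$ maximize it on $C$. Then $p$ is near $p_0$, and $G(p)\ge G(p_0)$ gives $g(p)\ge0$. Therefore
\[
\partial_eG(p)=2g(p)+2s\,\partial_eg(p)>0.
\]
By strict convexity, $\ell=dG_p$ has its maximum on $C$ only at $p$.
\end{proof}

\begin{lem}\label{cut}
Every nonempty attainable set $C$ has an attainable proper subset.
\end{lem}
\begin{proof}
The set $\conv(T\cap C)$ is attainable, so we may assume that it equals $C$. Take $p$ and $\ell$ from lemma \ref{cap}.

\textbf{Step 1}: Choose a cap. Near $p$ use coordinates $(x,w,z)$ that vanish at $p$. Here $x$ is $r$ read in a chart of $X$, $z=\ell-\ell(p)$, and $w$ consists of affine functions that complete $z$ to coordinates on the fiber through $p$.

Fix a small $\beta>0$ and a closed ball $W$ about $p$ inside this chart, such that the section $\tau(x)=(x,0,-2\beta)$ is defined near $r(W)$. Fix an open box $V=\{|x|,|w|,|z|<\alpha\}$ whose closure lies in $\inte W$. Put $H=\{\ell\ge\ell(p)-\kappa\}$.

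As $\kappa,\eps\to0$, the set $C^{2\eps}\cap H$ shrinks to $p$. We can therefore fix $0<\kappa<\min\{\alpha,\beta\}$ so that, for all small $\eps$,
\begin{equation}\label{shadow}
[y,\tau(r(y))]\cap H\subset V\quad\text{for every }y\in C^{2\eps}\cap H.
\end{equation}
From now on replace $z$ by $z+\kappa$. Then $H=\{z\ge0\}$ and $z\circ\tau<-\beta$.

We shall show that $C'=C\cap\{z\le0\}$, which omits $p$, is attainable. Fix a small $\eps$, and let $0<\delta<\eps$. Take a fiber map $f$ with $\iota\to f$ and $S(f)\subset(T\cap C)^\delta$.

\textbf{Step 2}: Isolate the cap. Let $Z$ be the union of the segments $[y,\tau(r(y))]$ for $y\in f(T)$ with $r(y)\in r(W)$. It is a compact subset of $\Omega$. Choose a smooth function $\chi\ge0$ that equals $1$ on $Z\setminus C^{2\eps}$, and whose compact support lies in the domain of $\tau r$ and misses $C^\eps$.

The flow of $\chi(y)(\tau(r(y))-y)$ preserves the fibers and moves the points of $Z$ along these segments. While such a point is in $H\setminus C^{2\eps}$, its height $z$ falls at a rate at least $\beta$. After a fixed long time it is therefore outside $H$, or else it has visited $C^{2\eps}\cap H$ and lies in $V$ by equation \ref{shadow}.

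By lemma \ref{outside} and theorem \ref{flex}, we may replace $f$ by its composite with this flow. This does not change $S(f)$. With $Y=f(T)$, the set $Y\cap H$ is now the union of two compact sets
\[
Y_1\subset V\quad\text{and}\quad Y_2\subset H\setminus W.
\]

\textbf{Step 3}: Define the collapse. Put $S_0=S(f)\cap\{0\le z\le\delta\}\subset V$. A partition of unity gives a smooth map $\nu(x)$ with $|\nu|<\alpha$ and the following property. For $x\in r(S_0)$, the vector $\nu(x)$ is a convex combination of $w$-coordinates of points of $S_0$ whose $x$-coordinates are within $\delta$ of $x$. Put $\lambda(z)=\max\{0,1-z/\delta\}$, and define
\begin{equation}
G(x,w,z)=\bigl(x,\ \nu(x)+\lambda(z)(w-\nu(x)),\ 0\bigr)\quad\text{on }Y_1.
\end{equation}
Let $G$ be the identity on the rest of $Y$. It is locally Lipschitz on each of the relatively open sets $Y\cap V$ and $Y\setminus Y_1$, so $Gf$ is a fiber map.

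Suppose that a fiber contains two points of $G(Y)$. Its intersection with $Y$ is contained in $S(f)$, and is connected because the fibers of $T$ are convex. This intersection cannot lie in $\{z>\delta\}$, where $G$ would send it to one point. So it lies in $\{z<0\}$ or meets $S_0$. Each point of $G(Y)$ in this fiber is thus of one of two kinds:
\begin{itemize}
\item a point of $(T\cap C)^\delta\cap\{z\le0\}$;
\item a point $(x,w,0)$, where $w$ is a convex combination of the $w$-coordinates of at most $m$ points of $(T\cap C)^\delta\cap\{0\le z\le\delta\}$ whose $x$-coordinates are within $\delta$ of $x$.
\end{itemize}
As $\delta\to0$, every limit of such points lies in $T\cap C'$, because $T\cap C$ meets each fiber in a convex set. The two descriptions do not involve $f$. By compactness, we may thus choose $\delta$ at the outset so small that
\begin{equation}\label{smaller}
S(Gf)\subset(T\cap C')^\eps.
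\end{equation}

\textbf{Step 4}: Clear the half-space. We construct an isotopy, supported outside $W\cup C^\eps$, whose final map $h$ sends $Y\setminus Y_1$ into $\{z\le0\}$. Place the origin at a point of $W\cap\{z=0\}$. Since $Y_2$ consists of thin points, there is a unit vector $e$ with $z(e)>0$ whose ray misses $Y_2$.

Outward dilation keeps $Y_2$ in $H\setminus W$, which is disjoint from $C^\eps$. A nonnegative cutoff multiple of the radial field therefore carries $Y_2$ outside a ball about the origin that contains $W\cup C^\eps$. This flow preserves the sign of $z$.

Outside that ball, use a nonnegative cutoff multiple of $\langle e,y\rangle y-|y|^2e$, with cutoff equal to $1$ on a spherical shell containing the dilated $Y_2$. This field is tangent to the spheres about the origin and turns every direction other than $e$ towards $-e$. It carries the dilated $Y_2$ out of $H$ in finite time. Its $z$-component is nonpositive on $\partial H$, so no point leaves $\{z\le0\}$.

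\textbf{Step 5}: Realize the collapse. Approximate $\lambda$ uniformly on $z\ge0$ by a smooth positive nonincreasing function $\mu$ with $\mu(0)=1$. On $\overline V$ put
\[
\xi=\partial_z-\frac{\mu'(z)}{\mu(z)}\,(w-\nu(x))\cdot\partial_w,
\]
and extend it to a bounded smooth field with $dz(\xi)=1$. Both $x$ and $\mu(z)(w-\nu(x))$ are constant along $\xi$ in $V$. So the backward trajectories from $Y_1$ to $\partial H$ stay in $V$, and $Q_\xi$ approximates $G$ on $Y_1$. It fixes $h(Y\setminus Y_1)$, while $h$ fixes $W$. Lemma \ref{flat} gives the middle arrow of
\[
f\to hf\to hGf\to Gf.
\]
The other two arrows come from theorem \ref{flex}, since $Y$ and $G(Y)$ are thin outside $C^\eps$ by lemma \ref{outside}. Together with equation \ref{smaller}, this shows that $C'$ is attainable.
\end{proof}

\subsection{Main Results}
\begin{thm}\label{main}
Let $X\subset\R^m$ be a manifold of dimension at most $m-2$, let $r:\Omega\to X$ be a noise model, and let $h$ be any diffeomorphism of $\R^m$. For every compact $T\subset\Omega$ and every $\eps>0$, there is a ReLU network $F$ of width $m$ such that
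\[
|F(y)-h(r(y))|<\eps\quad\text{for all }y\in T.
\]
In particular, if $X$ is closed, such networks approximate the nearest-point projection uniformly on $X^\rho$ for every $\rho$ less than the reach.
\end{thm}
\begin{proof}
Enlarge $T$ as in section 4.1. The set $\conv T$ is attainable. The intersection $C$ of a chain of attainable sets $C_i$ is attainable, because compactness gives $T\cap C_i\subset(T\cap C)^{\delta}$ for some $i$, whatever $\delta>0$ is. By Zorn's lemma there is a minimal attainable set, and by lemma \ref{cut} it is empty.

Thus $\iota\to f$ for a fiber map with $S(f)=\emptyset$, and $f(T)$ is thin everywhere. Cut off the field $r(y)-y$ outside the segments $[y,r(y)]$, $y\in f(T)$. Its flow converges uniformly to $r$ on $f(T)$, so theorem \ref{flex} gives $f\to r$. By lemma \ref{basic}, networks of width $m$ approximate $r$ on $T$. Finally, approximate $h$ on $r(T)$ by corollary \ref{diffeo}, and precede that network by a sufficiently accurate approximation of $r$.
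\end{proof}

\begin{rmk}
The components of $X$ may have different dimensionalities and may be linked with each other. The dimensionality entered the proof only through the requirement that every fiber contain two independent directions.
\end{rmk}

\section{Minimum Width}
In this section $r$ is the nearest-point projection of a closed connected manifold $X$ of positive dimension, and $\rho>0$ is less than its reach.

\subsection{The Hypersurface Case}
Let $X$ have dimension $m-1$. It bounds a compact domain $D$, and we call $X$ convex if $D$ is.

\begin{prp}\label{convex}
If $X$ is convex, networks of width $m$ approximate $r$ uniformly on $X^\rho$.
\end{prp}
\begin{proof}
Adding a small multiple of $|y|$ to the gauge of $D$ makes the curvature positive. It changes the curvature and the nearest points arbitrarily little. After a slight increase of $\rho$, we may therefore assume that $X$ has positive curvature, with all radii of curvature greater than $\rho$.

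Let $x(\theta)\in X$ have outer unit normal $\theta$. For $|s|\le\rho$, the points $x(\theta)+s\theta$ bound nested bodies of positive curvature. Place the origin inside the smallest one, and choose $\lambda>0$ so that $\lambda D$ lies in its interior. For $0\le t\le1$, the points
\[
(1-t)\lambda x(\theta)+t(x(\theta)-\rho\theta)
\]
again bound bodies of positive curvature, whose support functions have positive derivative in $t$. In both families, the curves of constant $\theta$ define a curved push. Their composite sends $x(\theta)+s\theta$ to $\lambda x(\theta)$. Apply lemma \ref{curved} and divide the output by $\lambda$.
\end{proof}

The proof below uses the region where all units are active, as in the lower bound of \citet{Hanin2017}.

\begin{thm}\label{rigid}
Suppose that the hypersurface $X$ is not convex, and let $O$ be the interior of $\conv X$. Then $O$ meets $X$. If networks $F_j:\R^m\to\R^m$ of width at most $m$ converge uniformly to the identity on $X$, then they converge uniformly to the identity on every compact subset of $O$.
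\end{thm}
\begin{proof}
\textbf{Part 1}. If $X$ missed the connected set $O$, we would have $O\subset D$, and $D$ would be convex. So $X'=X\cap O$ is a nonempty proper open subset of $X$, and it has a boundary point $x$ in $X$. The tangent hyperplane at $x$ supports $\conv X$. If $X'$ lay in a hyperplane, continuity of the tangent spaces would make it this supporting hyperplane, which misses $O$. Thus $X'$ affinely spans $\R^m$.

\textbf{Part 2}. Pad the layers and perturb the weights, changing $F_j$ by at most $1/j$ on $\conv X$, so that all weight matrices are invertible of order $m$. Let $Z_j$ be the set where every hidden unit has positive output. It is open and convex, and on it $F_j$ equals an invertible affine map $A_j$.

A positive output of a ReLU determines its input. Going backwards through the layers gives
\begin{equation}\label{unique}
F_j^{-1}(A_jZ_j)=Z_j.
\end{equation}
Outside $Z_j$, some layer takes values in a coordinate hyperplane. Hence $F_j(\R^m\setminus Z_j)$ lies in finitely many hyperplanes.

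By Brouwer degree, $F_j(D)$ contains any given compact subset of $\inte D$ for large $j$. Almost every point of that subset then belongs to the convex set $A_jZ_j$. It follows that $A_jZ_j$ contains any given compact subset of $O$ for large $j$.

For $x\in X'$, equation \ref{unique} now gives $A_jx=F_j(x)$ for large $j$, and this tends to $x$. By part 1, $A_j$ tends to the identity. If $K\subset O$ is compact, then $A_jK\subset A_jZ_j$ for large $j$. So $F_j=A_j$ on $K$, which proves the theorem.
\end{proof}

\begin{rmk}
Near the points of $X\cap O$, an accurate network of width $m$ thus passes the noise through almost unchanged. The codimension in theorem \ref{main} cannot be lowered for any $m\ge2$.
\end{rmk}

\subsection{Comparison with PCA}
Let $n$ be the dimensionality of the affine span of $X$. This is the number of principal components needed to reproduce $X$ without loss. The corresponding linear projection removes no noise within the span.

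\begin{thm}\label{width}
The least width at which ReLU networks approximate $r$ uniformly on $X^\rho$ is $n+1$ if $X$ is a nonconvex hypersurface of its affine span, and is $n$ in every other case.
\end{thm}
\begin{proof}
Identify the span with $\R^n$. The map $r$ factors through the orthogonal projection onto it. Width $n$ is therefore enough by theorem \ref{main} if $\dim X\le n-2$, and by proposition \ref{convex} if $X$ is a convex hypersurface. Any hypersurface of $\R^n$ has codimension two in $\R^{n+1}$, so width $n+1$ is enough in the remaining case.

Suppose that networks converge to $r$ and have fewer than $n$ units in the first layer. Each is constant along some unit vector of $\R^n$. A limit $e$ of these vectors satisfies $r(x+\rho e)=x$ for all $x\in X$. So $e$ is everywhere normal to the connected manifold $X$, and $\langle e,\cdot\rangle$ is constant on $X$. This contradicts the choice of $n$.

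Finally, let $X$ be a nonconvex hypersurface of $\R^n$. Restrict the inputs of a sequence of networks of width $n$ to $\R^n$, and project their outputs onto it. By theorem \ref{rigid}, they cannot converge to $r$.
\end{proof}

\begin{rmk}
The proof shows that the first layer needs $n$ units, whatever follows it. If the data span $\R^m$, an encoder with strictly decreasing sizes cannot denoise to arbitrary accuracy. In codimension at least two, it is enough to allow equal sizes.
\end{rmk}

\section{Encoding Space}
We now place a bottleneck in the network. Regard $\R^k$ as a coordinate subspace of $\R^m$, with orthogonal projection $\pi$.

\begin{thm}\label{code}
Let $X\subset\R^m$ be a closed manifold of dimension at most $m-2$, with a noise model $r:\Omega\to X$. For $k\le m-2$, the following are equivalent.
\begin{itemize}
\item[(a)] Narrow autoencoders of encoding dimensionality $k$, with any continuous nondecreasing activation functions, approximate the identity uniformly on $X$.
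\item[(b)] Maps $g\pi h$, with $g$ and $h$ diffeomorphisms of $\R^m$, approximate the identity uniformly on $X$.
\item[(c)] Narrow ReLU autoencoders of encoding dimensionality $k$ approximate $r$ uniformly on every compact subset of $\Omega$.
\end{itemize}
Moreover, for any $k\le m-1$, (c) holds if a diffeomorphism of $\R^m$ carries $X$ into $\R^k$.
\end{thm}
\begin{proof}
Clearly (c) implies (a). The step from (a) to (b) is standard \citep{Johnson2019,Hwang2023} and holds for every $k<m$. Pad all layers to size $m$, perturb the matrices to be invertible, and approximate each activation function on a compact interval by an increasing diffeomorphism of $\R$. The encoder is then approximated by $\pi h$, and the decoder by the restriction of $g$ to $\R^k$.

Suppose that $g\pi h$ is within $\eps$ of the identity on $X$. The set $\pi h(X)\subset\R^k$ is thin everywhere, so corollary \ref{diffeo} gives a decoder $\mathcal D$ within $\eps$ of $g$ on it. For compact $T\subset\Omega$, theorem \ref{main} gives an encoder $\mathcal E$ so close to $\pi hr$ that $|\mathcal D\mathcal E-r|<3\eps$ on $T$. Thus (b) implies (c).

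If $h(X)\subset\R^k$, take $g=h^{-1}$. The set $\pi h(X)=h(X)$ is thin even when $k=m-1$, and the same argument applies.
\end{proof}

\begin{rmk}
If $m\ge2\dim X+2$, any two embeddings of $X$ in $\R^m$ differ by an isotopy \citep{Hirsch1976}. The encoder can then approximate $\varphi r$ for any prescribed embedding $\varphi:X\to\R^k$. When accurate enough, it is also bijective on any given finite set of clean data.
\end{rmk}

In lower codimension, the position of $X$ in the input space matters.

\begin{cl}
Let $X\subset\R^3$ be a smooth simple closed curve. If $X$ is unknotted, narrow ReLU autoencoders with two encoding units approximate its nearest-point projection at every noise level below the reach. If it is knotted, they cannot even approximate the identity on $X$.
\end{cl}
\begin{proof}
The first statement is the last part of theorem \ref{code}. If the identity can be approximated, then (b) gives a diffeomorphism $g$ such that $g(\R^2)$ contains a loop winding once around a thin open tube about $X$. The first homology of an open planar set is generated by smooth simple closed curves. So some such curve in $g(\R^2)$ lies in the tube and has nonzero winding number. It bounds a disc, so its genus is zero. By \citet{Schubert1953}, the genus of a knot in a solid torus is at least the genus of the core times the absolute winding number. Hence $X$ is unknotted.
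\end{proof}

\section{Discussion}
The minor-feature mechanism extends from a single point to a whole data manifold. In codimension at least two, it needs no embedding condition and no layer wider than the input. For closed connected manifolds, the only obstruction to nearest-point denoising is a nonconvex hypersurface.

These are existence results. The proofs use compactness, give no bound on the depth, and do not say whether training finds such networks. The noise is removed to arbitrary accuracy rather than exactly. We have not treated singular data sets or hypersurfaces with boundary, and for $k=m-1$ with $m\ge4$ we have not shown that condition (b) of theorem \ref{code} is sufficient.

\begin{thebibliography}{99}
\bibitem[Beise et~al.(2021)]{Beise2021} Beise, H.-P., Dias Da Cruz, S., \& Schr\"oder, U. (2021). On decision regions of narrow deep neural networks. \emph{Neural Networks, 140}, 121--129.

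\bibitem[Chu and Weinkove(2026)]{Chu2026} Chu, B., \& Weinkove, B. (2026). The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.

\bibitem[Federer(1959)]{Federer1959} Federer, H. (1959). Curvature measures. \emph{Transactions of the American Mathematical Society, 93}, 418--491.

\bibitem[Hanin and Sellke(2017)]{Hanin2017} Hanin, B., \& Sellke, M. (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

\bibitem[Hirsch(1976)]{Hirsch1976} Hirsch, M. W. (1976). \emph{Differential topology}. Springer.

\bibitem[Huang(2022)]{Huang2022} Huang, C. (2022). On a mechanism framework of autoencoders. arXiv:2208.06995.

\bibitem[Hwang(2023)]{Hwang2023} Hwang, G. (2023). Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873.

\bibitem[Johnson(2019)]{Johnson2019} Johnson, J. (2019). Deep, skinny neural networks are not universal approximators. \emph{International Conference on Learning Representations}.

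\bibitem[Kim et~al.(2024)Kim, Min, and Park]{Kim2024} Kim, N., Min, C., \& Park, S. (2024). Minimum width for universal approximation using ReLU networks on compact domain. \emph{International Conference on Learning Representations}.

\bibitem[Moreau(1977)]{Moreau1977} Moreau, J.-J. (1977). Evolution problem associated with a moving convex set in a Hilbert space. \emph{Journal of Differential Equations, 26}, 347--374.

\bibitem[Ren and Lim(2026)]{Ren2026} Ren, J., \& Lim, L.-H. (2026). Low-dimensional topology of deep neural networks. arXiv:2606.31856.

\bibitem[Schneider(2014)]{Schneider2014} Schneider, R. (2014). \emph{Convex bodies: The Brunn--Minkowski theory} (2nd ed.). Cambridge University Press.

\bibitem[Schubert(1953)]{Schubert1953} Schubert, H. (1953). Knoten und Vollringe. \emph{Acta Mathematica, 90}, 131--286.

\bibitem[Vallin et~al.(2024)Vallin, Larsson, and Larson]{Vallin2024} Vallin, J., Larsson, K., \& Larson, M. G. (2024). Implicit hypersurface approximation capacity in deep ReLU networks. arXiv:2407.03851.

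\bibitem[Vincent et~al.(2010)]{Vincent2010} Vincent, P., Larochelle, H., Lajoie, I., Bengio, Y., \& Manzagol, P.-A. (2010). Stacked denoising autoencoders: Learning useful representations in a deep network with a local denoising criterion. \emph{Journal of Machine Learning Research, 11}, 3371--3408.

\bibitem[Yan et~al.(2026)Yan, Lai, and Liao]{Yan2026} Yan, H., Lai, R., \& Liao, W. (2026). A geometric understanding of denoising autoencoder with applications to image denoising. arXiv:2611.19653.

\bibitem[Yang et~al.(2026)Yang, Zhou, and Zhou]{Yang2026} Yang, X.-S., Zhou, X., \& Zhou, Q. (2026). Relocation of compact sets in $\R^n$ by diffeomorphisms and linear separability of datasets in $\R^n$. arXiv:2604.21393.
\end{thebibliography}

\end{document}
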